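# Greedy Conditioning Is Rate-Optimal for Local Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract.*** A common way to scale up Gaussian process prediction is to condition on only $m$ data sites, chosen one at a time to reduce the predictive variance as much as possible. We give convergence rates for this rule, for Matérn kernels of any smoothness $\nu$ on quasi-uniform sites in $\mathbb R^d$. When it starts from a bounded number of nearest neighbours, its excess variance is $O(m^{-3-4\nu/d})$, however dense the data are. If $\nu+d/2$ is not an integer, no selection rule has a better worst-case rate, and nearest neighbours are polynomially worse. If $\nu+d/2$ is an integer, the excess is $O(\exp(-cm^{1/d}))$. For $d\ge2$, the initial neighbours can be omitted if and only if $\nu<1$: for $\nu\geq1$ the rule can spend its whole budget on one line. The greedy score is the noiseless form of the one that Zaki, Mohan and Gopalan (2019) use for linear bandits.

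## 1 Introduction

We study the problem of predicting a Gaussian process at one point from a small subset of the available observations. In spatial statistics it is the choice of a conditioning set for the approximation of Vecchia (1988). In computer experiments it is local emulation. In numerical linear algebra it is the choice of a sparsity pattern for an inverse Cholesky factor. It is also a subset selection problem in which the regressors become collinear as the data grow dense.

There are two main approaches: (i) take the $m$ nearest sites, or (ii) repeatedly add the site that most reduces the conditional variance at the target. Stein, Chi and Welty (2004) observed that some distant sites are worth including. The greedy rule, which goes back to Cohn (1996), finds such sites automatically. It underlies the local approximation of Gramacy and Apley (2015) and the factorization of Huan et al. (2023). Both report that it beats nearest neighbours. To our knowledge, it has been open whether it does so in rate, and even whether its error tends to zero uniformly in the density of the data.

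For nearest neighbours, exponential accuracy is known when the covariance is the Green's function of a differential operator (Schäfer et al., 2021; Kang et al., 2024). This excludes the usual choices $\nu=1/2,3/2,5/2$ in the plane. General results on greedy selection degenerate in our setting. The eigenvalue bound of Das and Kempe (2011) involves a sparse eigenvalue of the correlation matrix, which tends to zero for dense data. The approximation ratio of Mussmann (2026) grows with the largest initial leverage, which is infinite without noise. Optimal rates were recently obtained for sequential Bayesian quadrature with doubling measures (arXiv:2612.30488). That method uses the same score, but its target is a positive measure, whereas ours is a signed combination of point values.

**Our contributions and organization.** The GLUCB algorithm of Zaki et al. (2019) plays the arm that most reduces the uncertainty in one direction. They analyse it for two and three arms by comparing scores directly, and they find two mechanisms. The rule is *self-correcting*, because a neglected arm acquires the largest score. And an arm whose score is *dominated* is never played. Both mechanisms have loose analogues in our setting.

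Section 3 describes the algorithm and states our main tool, a bound on the error in terms of the current scores. Section 4.1 uses self-correction to obtain the optimal polynomial rate. Section 4.2 uses domination to obtain the exponential rate. Section 4.3 shows that domination can also trap the rule. Proofs are in the Appendix.

*Table 1: Excess variance with $m$ sites, where $s=\nu+d/2$. Lower bounds are for a sufficiently dense grid.*

| Rule | $s\notin\mathbb N$ | $s\in\mathbb N$ |
|---|---|---|
| Nearest neighbours | $\Omega(m^{-2-2\nu/d})$ | $O(e^{-cm^{1/d}})$ |
| Best subset | $\Omega(m^{-3-4\nu/d})$ | not determined here |
| Greedy, with initial neighbours or $\nu<1$ | $O(m^{-3-4\nu/d})$ | $O(e^{-cm^{1/d}})$ |
| Greedy from the empty set, $\nu\ge1$, $d\ge2$ | $\Omega(1)$ | $\Omega(1)$ |

## 2 Problem Statement and Notation

Fix $d\ge1$ and $\nu>0$, and put
$$s=\nu+d/2,\qquad p=d+2s=2(\nu+d),\qquad \beta=\frac{\nu}{8s}<\frac18 .$$
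Let $f$ be the centred Gaussian field with Matérn covariance
$$k(x,y)=(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}\Lambda(\xi)^{-1}d\xi,\qquad \Lambda(\xi)=(\kappa^2+|\xi|^2)^s,\quad 0<\kappa\le1 .$$
The target is $f(0)$, and observations are exact. The *sites* form a set $X\subset\mathbb R^d\setminus\{0\}$. Distinct sites are at least $1$ apart, and every point of $\mathbb R^d$ is within distance $h\ge1$ of a site. Length is thus measured in units of the site spacing, and dense data correspond to $\kappa\to0$.

Balls $B(x,t)$ are closed. Unless stated otherwise, constants $c,C>0$ depend only on $d,\nu,h$. **They never depend on $\kappa$.**

For $S\subset X$, let $k_S$ be the covariance of $f$ given $f|_S$, and let $\sigma_S^2(x)=k_S(x,x)$. The goal is to choose $m$ sites with small *excess variance*
$$E(S)=\sigma_S^2(0)-\sigma_X^2(0).$$
This is the mean squared difference between the local predictor and the full one. The expected Kullback–Leibler divergence between their predictive laws is $\frac12\log(1+E(S)/\sigma_X^2(0))$. The error of a Vecchia approximation is a sum of such terms. If the target is at distance at least $1$ from $X$, then $c\le\sigma_X^2(0)\le C$, so $E$ is also a relative error.

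The algorithm sees only a finite *pool* $P\subset X$. A finite data set that is $1$-separated and $h$-covers a ball about the target can be extended outside that ball to a set $X$ as above. The extension only increases $E(S)$, so our upper bounds apply to finite data.

We write $g=k_X(\cdot,0)$. We write $\ell_x(y)$ for the weight of site $x$ in the prediction of $f(y)$ from all of $X$, and $w_x=\ell_x(0)$.

## 3 The Greedy Conditioning Algorithm

For a direction $y$ and design matrix $V$, GLUCB plays the arm $x$ that maximizes $|x^TV^{-1}y|/\sqrt{1+x^TV^{-1}x}$. In Bayesian terms, this is the covariance of the next observation with the target, divided by the standard deviation of that observation. For exact observations of $f$ it becomes the *score*
$$\mathrm{sc}_S(x)=\frac{|k_S(x,0)|}{\sigma_S(x)},\qquad\text{and}\qquad E(S\cup\{x\})=E(S)-\mathrm{sc}_S(x)^2. \tag{1}$$
We set $\mathrm{sc}_S=0$ on $S$.

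> **Algorithm 1 (Greedy conditioning)**
>
> **Input:** pool $P$, budget $m$, seed size $m_0$.
> 1. Let $S$ consist of the $m_0$ sites of $P$ nearest to the target.
> 2. While $|S|<m$ and $S\ne P$, add a site of $P\setminus S$ with the largest score. Break ties arbitrarily.
> 3. Return $S_m=S$ and the prediction $\mathbb E[f(0)\mid f|_S]$.

With $m_0>0$ this is the ALC rule of Gramacy and Apley (2015). With $m_0=0$ it is the single-target rule of Huan et al. (2023), who implement it in time $O(|P|m^2)$.

The seed serves to control the conditional variance at all distances.

**Definition 1.** A set $S$ *fills* $B(x,t)$ if it meets every ball of radius $\theta t$ contained in $B(x,t)$. Here $\theta=\theta(d,\nu)\in(0,1/2)$ is fixed in Appendix A.2.

**Lemma 1.** *If $S$ fills $B(x,t)$, then $\sigma_S(y)\le Ct^\nu(1+|y-x|/t)^{\nu+\beta}$ for all $y$.*

Call $S$ *anchored* if
$$\sigma_S(y)\le C_0(1+|y|)^{\nu+\beta}\quad\text{for all }y, \tag{2}$$
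where $C_0=C_0(d,\nu,h)$ is large enough for the following two statements.

- Let $m_*=\lceil(2h/\theta+1)^d\rceil$. The $m_*$ nearest sites fill $B(0,h/\theta)$, so they are anchored.
- If $\nu<1$, the nearest site alone is anchored, because $\operatorname{Var}(f(y)-f(x))\le C|y-x|^{2\nu}$.

Supersets of anchored sets are anchored. Since $k$ decreases strictly with distance, the first greedy choice from the empty set is a nearest site.

Small scores need not imply a small error in general, since sites that are useless one at a time may be useful together. For anchored sets they do.

**Proposition 1.** *Let $S\subset X$ be finite and anchored, and let $R\ge1$. If $\mathrm{sc}_S(x)\le R^{-p}$ for every site in $B(0,R^2)$, then $E(S)\le CR^{d-2p}$.*

## 4 Analysis of Greedy Conditioning

The upper bounds hold under the following condition.

**Assumption 1.** Either $m_0\ge m_*$ or $\nu<1$. Also $m\ge2\max(m_0,m_*)$, and $P$ contains every site in $B(0,m^{2/d})$.

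### 4.1 Arbitrary smoothness

**Theorem 1.** *Under Assumption 1, $E(S_m)\le Cm^{-3-4\nu/d}$.*

The theorem follows from (1) and Proposition 1. The proposition rests on two lemmas. The first is a decay estimate. Such estimates are classical on lattices (Buhmann, 1990) and for integer $s$ (Hangelbroek et al., 2010; Schäfer et al., 2021). We include a proof because we need uniformity in $X$ and $\kappa$.

**Lemma 2.** *We have $|g(y)|\le C(1+|y|)^{-p}$ and $|\ell_x(y)|\le C(1+|y-x|)^{-p}$. If $s\in\mathbb N$, the bounds improve to $Ce^{-c|y|}$ and $Ce^{-c|y-x|}$.*

The second lemma expresses self-correction. For $|x|\ge1$, measure the size of the gaps in $S$ near $x$ by
$$\rho_x=\min\big\{\inf\{t\ge1: S\text{ fills }B(x,t)\},\ 1/\kappa,\ |x|\big\}.$$
Put $\lambda_x=1$ if $\rho_x<|x|$, and $\lambda_x=|x|^\beta$ otherwise.

**Lemma 3.** *Assume the hypotheses of Proposition 1. Put $\gamma=R^{-p}$, $D=R^2$ and $\varepsilon=\sqrt{E(S)}\,D^{\beta-p/2}$. For every $x\in X\setminus S$ with $1\le|x|\le D/4$, and every $a\in[d/2,2d]$,*
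$$|w_x|\le C\gamma\lambda_x\,\rho_x^{a/2-d-\nu}\,(R/|x|)^a+C\varepsilon .$$

**Note 1.** A site in a gap of size $\rho$ can have conditional standard deviation of order $\rho^\nu$, which depresses its score. Lemma 3 shows that if all scores are small, the weights in the gap are small enough to cancel this factor.

#### 4.1.1 Lower bound for non-integer order

The following test-function bound supplies the benchmark for Theorem 1.

**Proposition 2.** *Let $s\notin\mathbb N$ and $|\int g|\ge\mu_0>0$. With constants that also depend on $\mu_0$, the following hold for $1\le m\le c\kappa^{-d}$.*

*(i) Every set of at most $m$ sites has $E\ge cm^{-3-4\nu/d}$.*

*(ii) The $m$ nearest sites have $E\ge cm^{-2-2\nu/d}$.*

*For $X=\mathbb Z^d\setminus\{0\}$, the condition on $g$ holds with $\mu_0=\mu_0(d,\nu)$.*

The range of $m$ is, up to a constant, the number of sites within one correlation length. Together with Theorem 1 we obtain the following.

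**Corollary 1.** *Under Assumption 1 and the hypotheses of Proposition 2,*
$$E(S_m)\le C\inf_{|S|\le m}E(S).$$

**Note 2.** Huan et al. leave the comparison of pools to future work. Theorem 1 shows that the $O(m^2)$ nearest sites suffice. By Proposition 2(ii), a pool of the $O(m)$ nearest sites forfeits the gain in rate.

### 4.2 Integer order

When $s\in\mathbb N$, nearest neighbours are already exponentially accurate. The risk is that the greedy rule wastes its budget on distant sites.

**Theorem 2.** *If $s\in\mathbb N$ and Assumption 1 holds, then $E(S_m)\le C\exp(-cm^{1/d})$.*

The key lemma says that a distant site is dominated unless it is informative about a fixed small set of sites. A determinant argument then limits how often such a site can be chosen.

**Lemma 4.** *Let $s\in\mathbb N$. There are constants $c_0,R_0$ such that for each $R\ge R_0$ there is a set $Y\subset X\cap B(0,6R)$, with $|Y|\le CR^{d/2}$, that has the following property. Let $S$ be anchored, and let $x$ be a site with $|x|>6R$. If $\mathrm{sc}_S(x)$ is at least $e^{-c_0R}$ and at least the score of every site in $B(0,5R)$, then*
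$$\sigma^2_{S\cup Y}(x)\le(1-cR^{-2\beta})\,\sigma_S^2(x).$$

### 4.3 Starting from the empty set

Theorems 1 and 2 need no seed when $\nu<1$. For $d\ge2$ this threshold is exact.

**Theorem 3.** *Let $d\ge2$, $\nu\ge1$, $X=\mathbb Z^d\setminus\{0\}$ and $m_0=0$. There is $c=c(d,\nu)>0$, and for each $m$ there is $D_m$, with the following property. For every finite pool containing $X\cap B(0,D_m)$ and all sufficiently small $\kappa$, the set $S_m$ lies on one coordinate axis and $E(S_m)\ge c$.*

**Note 3.** After the first choice, the unknown slope across the axis acts as large noise on every site off the axis. This is an instance of the learning traps of Liang and Mu (2020). It is consistent with the anisotropic selections reported by Huan et al.

## 5 Conclusion and future work

With a bounded seed, greedy conditioning attains the optimal rate for Matérn fields of non-integer order, and it retains the exponential rate of nearest neighbours for integer order. In dimension at least two, the seed is needed exactly when $\nu\ge1$.

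Our constants, including $m_*$, are not optimized, and we prove no lower bound for integer order. We also leave open the cases of noisy observations and of targets near the boundary of the data.

## Appendix

### A.1 Preliminaries

**The Hilbert space.** The reproducing kernel Hilbert space of $k$ is $H=H^s(\mathbb R^d)$, with $\langle u,v\rangle=(2\pi)^{-d}\int\Lambda\hat u\bar{\hat v}$ and norm $\|\cdot\|$. We write $\|\cdot\|_{H^s}$ for this norm at $\kappa=1$. The subspace $H_S$ of functions vanishing on $S$ has reproducing kernel $k_S$.

Fix a smooth $b\ge0$ supported in $B(0,1/2)$ with $b(0)=1$, and let $b_x=b(\cdot-x)$. Then
$$\Big\|\sum_{x\in X}a_xb_x\Big\|^2\le C\sum a_x^2,\qquad \sum_{x\in X}v(x)^2\le C\|v\|_{H^s}^2. \tag{3}$$
The first bound follows by comparison with an integer Sobolev norm. The second is Schur's test for the Gram matrix at $\kappa=1$.

The function $\ell_x$ is the projection of $b_x$ onto $H_X^\perp$. By (3), the projection of any $v\in H$ onto $H_X^\perp$ is $\sum_xv(x)\ell_x$. Hence
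$$w(v):=\sum_xw_xv(x)=v(0)-\langle g,v\rangle .$$
Given $S$, let $r=k_S(\cdot,0)-g$ and $E=E(S)$. Then $r\in H_S\cap H_X^\perp$, so
$$r=\sum_xr(x)\ell_x,\qquad \langle r,v\rangle=w(v)\ \ (v\in H_S),\qquad E=\|r\|^2=\sum_{x\notin S}w_xr(x). \tag{4}$$
Moreover,
$$|r(x)|=\mathrm{sc}_S(x)\sigma_S(x)\ \ (x\in X),\qquad |r(y)|\le\sqrt E\,\sigma_S(y)\ \ (y\in\mathbb R^d). \tag{5}$$

**The operator.** Let $L=(\kappa^2-\Delta)^s$, so that $\langle v,\phi\rangle=\int vL\phi$ for test functions $\phi$. It is convolution with a distribution $\mathcal K$. Away from the origin, $\mathcal K$ equals
$$J_0(y)=\frac1{\Gamma(-s)}\int_0^\infty(4\pi\tau)^{-d/2}e^{-\kappa^2\tau-|y|^2/4\tau}\,\tau^{-s-1}d\tau .$$
This is the Bessel kernel formula for $\operatorname{Re}s<0$, continued analytically in $s$. It gives $|\partial^\alpha J_0(y)|\le C_\alpha|y|^{-p-|\alpha|}$. If $s\in\mathbb N$, then $J_0=0$. Otherwise $J_0$ has constant sign, and $|J_0(y)|\ge c|y|^{-p}$ for $\kappa|y|\le3$.

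A *probe* on $B(x,t)$ is a function $\phi=\Phi((\cdot-x)/t)$, where $\Phi$ is smooth, is supported in the unit ball, and has derivatives of order at most $2s+d+3$ bounded by a constant. If $\kappa t\le1$, then
$$|L\phi(y)|\le Ct^d(t+|y-x|)^{-p},\qquad \|L\phi\|_{L^1}+\|\phi\|^2\le Ct^{d-2s}. \tag{6}$$
For the first bound, use $\int\Lambda|\hat\phi|\le Ct^{-2s}$ on $B(x,2t)$ and the bound on $J_0$ outside. The second follows from the first.

### A.2 Proof of Lemma 1

This is the standard norming-set argument (Wendland, 2005). Let $n=\lfloor\nu\rfloor$, and let $v\in H_S$ with $\|v\|=1$.

For $t'>0$, split $\hat v$ at $|\xi|=1/t'$. Let $q_{t'}$ be the Taylor polynomial of degree $n$, at $x$, of the low-frequency part. By Cauchy–Schwarz, $\Lambda\ge|\xi|^{2s}$ and $n+1>\nu$,
$$\sup_{B(x,t')}|v-q_{t'}|\le C\int\min(1,t'|\xi|)^{n+1}|\hat v|\,d\xi\le Ct'^{\,\nu}.$$
Every point of $B=B(x,t)$ is within $2\theta t$ of $S\cap B$. By Markov's inequality for polynomials, we can fix $\theta$ so that $\sup_B|q|\le2\max_{S\cap B}|q|$ for all $q$ of degree at most $n$. Since $v$ vanishes on $S$, we get $\sup_B|q_t|\le Ct^\nu$.

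The polynomial $q_{2^{i+1}t}-q_{2^it}$ is bounded by $C(2^it)^\nu$ on $B(x,2^it)$. Since $n\le\nu$, it is bounded by $C(2^jt)^\nu$ on $B(x,2^jt)$ for every $j\ge i$. The same bound holds for $q_t$. Summing gives $|v|\le C(j+1)(2^jt)^\nu$ on $B(x,2^jt)$. Use $j+1\le C2^{j\beta}$ and take the supremum over $v$. ∎

### A.3 Proof of Lemma 2

*Step 1: coercivity.* We claim that $\|v\|_{H^s}\le C\|v\|$ on $H_X$. Split $v=v_0+v_1$ into frequencies below and above a small $\delta$. Then $\|v_1\|_{H^s}\le C_\delta\|v\|$. The balls $B(x,h)$, $x\in X$, cover $\mathbb R^d$ with bounded overlap, and $v_0=-v_1$ on $X$. By Sobolev embedding,
$$\|v_0\|_{L^2}^2\le C\sum_xv_1(x)^2+C\sum_x\sup_{B(x,h)}|\nabla v_0|^2\le C\|v_1\|_{H^s}^2+C\delta^2\|v_0\|_{L^2}^2 .$$
A small fixed $\delta$ proves the claim.

*Step 2: the local part.* Let $\zeta$ be smooth and even, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For $T\ge1$ put $\zeta_T=\zeta(\cdot/T)$. Write
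$$Lv=L_0v+J*v,\qquad L_0v=(\zeta_T\mathcal K)*v,\qquad J=(1-\zeta_T)J_0 .$$
In the rest of this proof, constants are independent of $T$ unless marked. We have $|\partial^\alpha J(y)|\le C_\alpha(T+|y|)^{-p-|\alpha|}$ and $\|J\|_{L^1}\le CT^{-2s}$.

We use the conjugation method of Combes and Thomas (1973). For $\eta\in\mathbb C^d$ with $|\eta|\le1/T$, let $\Lambda_\eta$ be the Fourier transform of $e^{\eta\cdot y}\zeta_T\mathcal K$. On complex-valued functions, put $\mathcal B_\eta(u,v)=(2\pi)^{-d}\int\Lambda_\eta\hat u\bar{\hat v}$.

The function $(e^{\eta\cdot y}-1)\zeta_T(y)$ equals $\varphi(y/T)$, where $\varphi$ has fixed compact support and each of its derivatives is $O(T|\eta|)$. Hence
$$|\Lambda_\eta(\xi)-\Lambda_0(\xi)|\le C\int\Lambda(\xi-\xi'/T)|\hat\varphi(\xi')|\,d\xi'\le CT|\eta|(1+|\xi|)^{2s}.$$
Also $|\Lambda_0-\Lambda|\le\|J\|_{L^1}$. By Step 1, $\operatorname{Re}\mathcal B_\eta(v,v)\ge c\|v\|_{H^s}^2$ on $H_X$ when $T$ is large and $|\eta|\le c/T$.

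By the Lax–Milgram theorem, there is a unique $G_\eta(\cdot,z)\in H_X$ with $\mathcal B_\eta(G_\eta(\cdot,z),v)=\overline{v(z)}$ for all $v\in H_X$. It is holomorphic in $\eta$, and $|G_\eta|\le C$. Put $G=G_0$.

For purely imaginary $\eta$, multiplication by $e^{\eta\cdot y}$ preserves $H_X$, and $\mathcal B_\eta(u,v)=\mathcal B_0(e^{-\eta\cdot y}u,e^{-\eta\cdot y}v)$. So $G_\eta(y,z)=e^{\eta\cdot(y-z)}G(y,z)$. This identity extends analytically to all $|\eta|<c/T$. A real $\eta$ parallel to $y-z$ now gives
$$|G(y,z)|\le Ce^{-c|y-z|/T}. \tag{7}$$

*Step 3: the tail.* For $v\in H_X$ we have $\langle g,v\rangle=v(0)$ and $\langle\ell_x,v\rangle=0$. Take $v=G(\cdot,y)$ and use $g\in H_X$ and $\ell_x-b_x\in H_X$. This gives
$$g(y)=G(0,y)-\int G(z,y)\,(J*g)(z)\,dz, \tag{8}$$
$$\ell_x(y)=b_x(y)-\int G(z,y)\,(L_0b_x+J*\ell_x)(z)\,dz .$$
The function $L_0b_x$ is bounded and supported in $B(x,2T+1)$. So both $u=g$ and $u=\ell_x(x+\cdot)$ satisfy
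$$|u|\le C_Te^{-c|\cdot|/T}+Q*|u|,\qquad Q=Ce^{-c|\cdot|/T}*|J|\le CT^{-2\nu}q_T,$$
where $q_T(y)=T^{-d}(1+|y|/T)^{-p}$. We have $\|q_T\|_{L^1}\le C$ and $q_T*q_T\le Cq_T$, and $u$ is bounded. For a large fixed $T$, iteration therefore gives $|u|\le C_Tq_T$. If $s\in\mathbb N$, then $Q=0$. ∎

### A.4 Proof of Lemma 3

Write $\rho=\rho_x$, $A=|x|^{-p}$ and $\omega=\gamma\lambda_x\rho^\nu$. For all $y$,
$$\gamma\sigma_S(y)\le C\omega(1+|y-x|/\rho)^{\nu+\beta}. \tag{9}$$
This follows from Lemma 1, from $\sigma_\emptyset=C\kappa^{-\nu}$, or from (2), according to which term attains the minimum in $\rho_x$.

Fix an integer $N$ with $4s/(4s+N)\le d/(2p)$. Then fix $T$ in A.3 so large that $4^N\|Q\|_{L^1}\le1/4$. Constants may now depend on $N$ and $T$.

*Step 1: small scores control probes.* Let $1\le t\le\rho$, and let $\phi$ be a probe on $B(x,t)$ that vanishes on $S$. We claim that
$$|w(\phi)|\le Ct^d(\omega t^{-2s}+\varepsilon). \tag{10}$$
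By (4), $w(\phi)=\langle r,\phi\rangle$. Split $r=r_1+r_2$, with $r_1=\sum_{|z|\le D}r(z)\ell_z$. By (5), (9) and Lemma 2, $|r_1(y)|\le C\omega(1+|y-x|/\rho)^{\nu+\beta}$. Since $p-\nu-\beta>d$, (6) gives $|\langle r_1,\phi\rangle|\le C\omega t^{d-2s}$.

The support of $\phi$ lies in $B(0,D/2)$. For a site $z$ with $|z|>D$, Lemma 2 and (6) give
$$|\langle\ell_z,\phi\rangle|=\Big|\sum_{z'\in X}\phi(z')\int\ell_zLb_{z'}\Big|\le Ct^d|z|^{-p}.$$
By (5) and (2), $|\langle r_2,\phi\rangle|\le Ct^d\sqrt E\sum_{|z|>D}|z|^{\nu+\beta-p}\le Ct^d\varepsilon$. This proves (10). The choice $\phi=b_x$ gives
$$|w_x|\le C(\omega+\varepsilon). \tag{11}$$

In Steps 2 and 3 we assume that $\rho$ exceeds a large constant $\rho_0\ge T^2$, and we run a Campanato-type iteration. For $\sqrt\rho\le t\le\rho/2$, define
$$U(t)=\sup_{B(x,t)}|g|,\qquad W(t)=\sup_{t\le t'\le\rho/2}(t/t')^NU(t'),\qquad F(t)=\omega t^{-2s}+\varepsilon+(t/\rho)^NA .$$
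By Lemma 2, $U\le CA$.

*Step 2: a gap controls the far field.* Let $\sqrt\rho\le t\le\rho/8$. Put $g_t=g\mathbf 1_{B(x,4t)}$ and $\psi=J*(g-g_t)$. Let $\phi$ be a test function supported in $B(x,t)$. Then $\phi(0)=0$, and $L\phi=J*\phi$ outside $B(x,4t)$. Hence
$$-w(\phi)=\int g_tL\phi+\int\psi\phi . \tag{12}$$
Let $q$ be the Taylor polynomial of $\psi$ at $x$ of degree $N-1$. On $B(x,2t)$,
$$|\psi-q|\le Ct^N\int_{|z-x|>4t}\frac{|g(z)|}{|z-x|^{p+N}}\,dz\le Ct^{-2s}W(t)+C(t/\rho)^NA. \tag{13}$$
Here we used the definition of $W$ for $|z-x|\le\rho/2$, and Lemma 2 for the remaining $z$.

Since $t<\rho$, some ball $B(x',\theta t)\subset B(x,t)$ contains no point of $S$. Let $M=\sup_{B(x,2t)}|q|$. If $M>0$, put $\phi=b((\cdot-x')/\theta t)\,q/M$. By equivalence of norms on polynomials, $\phi$ is a probe and $\int q\phi\ge ct^dM$. It vanishes on $S$. By (6), $|\int g_tL\phi|\le Ct^{d-2s}W(t)$. Now (10), (12) and (13) bound $M$, and another use of (13) gives
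$$\sup_{B(x,2t)}|\psi|\le CF(t)+Ct^{-2s}W(t). \tag{14}$$

*Step 3: the far field controls $g$.* For $y\in B(x,t)$, substitute $J*g=J*g_t+\psi$ in (8). There are four terms.

- By (7), $|G(0,y)|\le C\rho^{-N}A$, because $|y|\ge|x|/2$ and $\rho\le|x|$.
- The term with $J*g_t$ is at most $\|Q\|_{L^1}U(4t)\le W(t)/4$.
- The integral of $G\psi$ over $B(x,2t)$ is at most a constant times the right side of (14).
- For $z\notin B(x,2t)$ we have $|z-y|\ge\sqrt\rho$ and $|\psi(z)|\le C(1+|z|)^{-p}\le CA(1+|z-y|)^p$. By (7), this region contributes at most $C\rho^{-N}A$.

If $\rho_0$ is large, it follows that $U(t)\le CF(t)+W(t)/2$. This also holds for $\rho/8\le t\le\rho/2$, since $U\le CA$.

For $t\le t'$ we have $(t/t')^NF(t')\le F(t)$ and $(t/t')^NW(t')\le W(t)$. Taking the supremum over $t'$ gives $W\le CF+W/2$, so $W\le CF$. Applying (12) and (14) with $\phi=b_x$, we obtain
$$|w_x|\le CF(t)\qquad(\sqrt\rho\le t\le\rho/8). \tag{15}$$

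*Step 4: choice of scale.* Let $\delta=\omega\rho^{-2s}=\gamma\lambda_x\rho^{-p/2}$. For every $K>0$,
$$|w_x|\le C(\delta K^{4s}+AK^{-N}+\varepsilon).$$
For $K\le8$ this follows from $|w_x|\le CA$. For $K>8$, it follows from (11) if $K\ge\sqrt\rho$ or $\rho\le\rho_0$, and otherwise from (15) with $t=\rho/K$.

Taking $K^{4s+N}=A/\delta$ gives $|w_x|\le C(\delta^{1-\alpha}A^\alpha+\varepsilon)$ for $\alpha=4s/(4s+N)$. The bound holds for every larger $\alpha\le1$, by monotonicity if $\delta\le A$, and by $|w_x|\le CA$ otherwise. Take $\alpha=a/p$ and use $A/\gamma=(R/|x|)^p$. ∎

### A.5 Proofs of Proposition 1 and Theorem 1

*Proposition 1.* By (2), $E\le C$, so we may assume $R\ge2$. We bound the sum for $E$ in (4). For $x\in X\setminus S$ with $1\le|x|\le D/4$, Lemma 3, (5) and (9) give
$$|w_xr(x)|\le C\gamma^2\lambda_x^2\rho_x^{a/2-d}(R/|x|)^a+C\varepsilon\gamma|x|^{\nu+\beta}.$$
If $\rho_x<|x|$, take $a=d/2$ for $|x|\le R$ and $a=2d$ for $|x|>R$. The first terms then sum to at most $C\gamma^2R^d$. If $\rho_x=|x|$, take $a=d$. The first term is then $C\gamma^2R^d|x|^{2\beta-3d/2}$, which has a sum of the same order because $2\beta<d/2$. The second terms sum to at most $C\gamma\sqrt E\,D^{2\beta}$.

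By Lemma 2, (2) and (5), sites with $|x|>D/4$ contribute at most $C\varepsilon=C\gamma\sqrt E\,D^\beta$. The boundedly many sites $x\notin S$ with $|x|<1$ contribute at most $C\gamma\sqrt E$, since $|w_x|=|\langle r,b_x\rangle|\le C\sqrt E$.

As $D^{2\beta}\le R^{d/2}$, we have $E\le C\gamma^2R^d+C\gamma R^{d/2}\sqrt E$. Hence $E\le C\gamma^2R^d$. ∎

*Theorem 1.* The current set is anchored once it has $\max(m_0,1)$ sites, and at least $m/2$ of the budget then remains. Let $C_1\ge C_0^2$ be a valid constant in Proposition 1.

Consider $R=2,4,8,\dots$ with $R\le m^{1/d}$. While $E>C_1R^{d-2p}$, the pool contains a site with score above $R^{-p}$, so each step reduces $E$ by more than $R^{-2p}$. Passing from the level $C_1(R/2)^{d-2p}$ to the level $C_1R^{d-2p}$ therefore takes at most $CR^d$ steps. In total, the latter level is reached within $C_2R^d$ steps, where $C_2\geq1$.

Take the largest such $R$ with $C_2R^d\le m/2$. If there is none, $m$ is bounded and $E\le C_1$ suffices. We obtain $E(S_m)\le Cm^{1-2p/d}=Cm^{-3-4\nu/d}$. ∎

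### A.6 Proof of Proposition 2

Let $\kappa R\le1$, $1\le t\le R/4$ and $R\le|z|\le2R$. Put $\phi=b((\cdot-z)/t)$, so that $-w(\phi)=\int gL\phi$.

On $B(0,R/2)$ we have $L\phi(y)=\int J_0\phi+O(t^dR^{-p-1}|y|)$. Outside that ball, $|g|\le CR^{-p}$. Also $\int|y||g(y)|\,dy\le C$, because $2s>1$. With (6), this gives
$$-w(\phi)=\Big(\int g\Big)\Big(\int J_0\phi\Big)+O\big(t^dR^{-p}(R^{-1}+t^{-2s})\big).$$
Hence $|w(\phi)|\ge ct^dR^{-p}$ once $t\ge t_0(\mu_0)$. By (4), $E(S)\ge w(v)^2/\|v\|^2$ for every nonzero $v\in H_S$. Take $R=C_3m^{1/d}$ with $C_3$ large.

For (i), let $t=t_0$. There are $2m$ such functions $\phi$ with disjoint supports, and at least $m$ of them vanish on $S$. A suitably signed sum $v$ of $m$ of these has $w(v)\ge cmR^{-p}$ and $\|v\|^2\le Cm$. So $E(S)\ge cmR^{-2p}$.

For (ii), the $m$ nearest sites lie in $B(0,R/2)$. A single $\phi$ with $t=R/4$ gives $E\ge cR^{-p}$ by (6).

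Finally, let $X=\mathbb Z^d\setminus\{0\}$. Define
$$\vartheta(\xi)=\Big(\sum_{j\in\mathbb Z^d}\Lambda(\xi+2\pi j)^{-1}\Big)^{-1},$$
with Fourier coefficients $\vartheta_j$. By periodization, the function $\ell$ with $\hat\ell=\vartheta/\Lambda$ satisfies $\ell(j)=\mathbf 1_{j=0}$ and $\langle\ell,v\rangle=\sum_j\vartheta_jv(j)$. Therefore
$$g=\ell/\vartheta_0,\qquad w_j=-\vartheta_j/\vartheta_0 . \tag{16}$$
We have $\vartheta_0\le C$ and $\hat\ell(0)=(1+\kappa^{2s}\sum_{j\ne0}\Lambda(2\pi j)^{-1})^{-1}\ge c$. So $\int g\ge c$. ∎

### A.7 Proofs of Lemma 4 and Theorem 2

*Lemma 4.* Choose $c_0$ so that Lemma 2 holds with exponential rate $4c_0$. Form $Y$ by choosing a site within distance $h$ of each point of $\sqrt R\,\mathbb Z^d\cap B(0,5R)$.

Let $\Omega=\{R\le|y|\le4R\}$. Take smooth cutoffs $\eta,\chi$ with values in $[0,1]$, obtained by dilating fixed functions by $R$. The function $\eta$ is supported in $\Omega$ and equals $1$ on $\{2R\le|y|\le3R\}$. The function $\chi$ is $0$ on $B(0,2R)$ and $1$ outside $B(0,3R)$.

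Let $\mathcal D=(\partial_1,\dots,\partial_d,\kappa)$, and let $\mathcal D^i$ be the array of all products of $i$ of its components. Then $\|v\|=\|\mathcal D^sv\|_{L^2}$. Put
$$a_i(v)=R^{i-s}\|\eta^i\mathcal D^iv\|_{L^2(\Omega)},\qquad A_i=a_0+\dots+a_i .$$
Integration by parts gives $a_i^2\le Ca_{i-1}(a_i+a_{i+1})$ for $1\le i<s$. Thus $A_i^2\le CA_{i-1}A_{i+1}$, and so
$$A_{s-1}\le CA_0^{1/s}A_s^{1-1/s},\qquad A_s\le C(A_0+a_s). \tag{17}$$

*Step 1: the energy on the annulus is small.* Let $u=k_S(\cdot,0)=g+\sum_zr(z)\ell_z$ and $\gamma=\mathrm{sc}_S(x)$. By (2) and (5), $|r(z)|\le C\gamma R^{\nu+\beta}$ for sites in $B(0,5R)$, and $|r(z)|\le C|z|^{\nu+\beta}$ for the others. Lemma 2 and $\gamma\ge e^{-c_0R}$ give $|u|\le C\gamma R^{\nu+\beta}$ on $\Omega$. Hence $A_0(u)\le C\gamma R^\beta$.

For $v\in H_S$ we have $\langle u,v\rangle=v(0)$. Expanding $\langle u,\eta^{2s}u\rangle=0$ gives the Caccioppoli inequality $a_s(u)^2\le Ca_s(u)A_{s-1}(u)$. By (17),
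$$A_s(u)\le CA_0(u)\le C\gamma R^\beta .$$

*Step 2: a commutator bound.* For $v\in H_S$ we have $\langle u,\chi v\rangle=0$. So $\langle\chi u,v\rangle$ is the pairing of $L(\chi u)-\chi Lu$ with $v$. Each term of this commutator is a derivative of $\chi$ of order $j\ge1$ times a component of $\mathcal D^{2s-j}u$, and is supported where $\eta=1$. Integrate by parts until at most $s$ factors of $\mathcal D$ remain on $u$. At most $s-1$ then fall on $v$, so
$$|\langle\chi u,v\rangle|\le CA_s(u)A_{s-1}(v)\qquad(v\in H_S). \tag{18}$$
The choice $v=\chi u$ gives $\|\chi u\|\le C\gamma R^\beta$.

For large $R$, the set $Y$ fills $B(y,C\sqrt R)$ for every $y\in\Omega$. So for $v\in H_{S\cup Y}$, Lemma 1 gives $A_0(v)\le CR^{-\nu/2}\|v\|$, and (17) gives $A_{s-1}(v)\le CR^{-4\beta}\|v\|$. If $R_0$ is large, (18) yields $|\langle\chi u,v\rangle|\le\frac\gamma2\|v\|$ for these $v$.

*Step 3: conclusion.* Split $k_S(\cdot,x)$ into $k_{S\cup Y}(\cdot,x)$ and an orthogonal remainder. Since $\chi(x)=1$,
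$$\gamma\sigma_S(x)=|\langle\chi u,k_S(\cdot,x)\rangle|\le\frac\gamma2\sigma_S(x)+C\gamma R^\beta\sqrt{\sigma_S^2(x)-\sigma_{S\cup Y}^2(x)} .$$
Rearranging proves the lemma. ∎

*Theorem 2.* Let $R\ge R_0$ with $5R\le m^{2/d}$. Consider the steps taken after the set is anchored, and call a step *active* if the chosen score is at least $e^{-c_0R}$. At most $CR^d$ steps choose a site in $B(0,6R)$.

To count the other active steps we use a log-determinant potential, as in linear bandits (Abbasi-Yadkori et al., 2011):
$$\Psi(S)=\log\det\operatorname{Cov}\big(f|_{Y\setminus S}\,\big|\,f|_S\big).$$
Every site has variance at least $\|b\|^{-2}\ge c$ given any set of other sites. Together with (2), this gives $-C|Y|\le\Psi\le C|Y|\log R$.

Adding $x\in Y$ changes $\Psi$ by $-\log\sigma_S^2(x)\le C$, and this happens at most $|Y|$ times. Adding $x\notin Y$ changes it by $\log(\sigma^2_{S\cup Y}(x)/\sigma_S^2(x))\le0$. By Lemma 4, an active step outside $B(0,6R)$ lowers it by at least $cR^{-2\beta}$. There are therefore at most $CR^{2\beta+d/2}\log R\le CR^d$ such steps.

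Take $R=cm^{1/d}$ with $c$ small. We may assume $R\ge R_0$, since bounded $m$ is trivial. Fewer than $m/2$ steps are active, so at some time all scores in the pool are below $e^{-c_0R}$. At that time, (2), (4), (5) and Lemma 2 give
$$E\le Ce^{-c_0R}\sum_{|x|\le5R}|w_x|(1+|x|)^{\nu+\beta}+C\sum_{|x|>5R}|w_x||x|^{\nu+\beta}\le Ce^{-c_0R}.$$
Later steps do not increase $E$. ∎

### A.8 Proof of Theorem 3

*Step 1: two facts about lattice weights.* Apply (4) to $v=\sum_{x\notin S}w_xb_x$ and use (3). This gives
$$E(S)\ge c\sum_{x\notin S}w_x^2. \tag{19}$$
As $\kappa\to0$, the function $\vartheta$ in (16) converges boundedly to the nonconstant function $\vartheta^*(\xi)=(\sum_j|\xi+2\pi j|^{-2s})^{-1}$. So $w$ converges in $\ell^2$ to a nonzero limit. By symmetry, one axis carries at most half of $\sum w_x^2$ when $d\ge2$. Thus $E(S)\ge c$ for small $\kappa$ whenever $S$ lies on an axis. It remains to show that the algorithm stays on one.

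The restriction of $f$ to an axis is a constant multiple of the one-dimensional field with the same $\nu$ and $\kappa$. Let $E^1$ denote its excess variance relative to $\mathbb Z\setminus\{0\}$.

In dimension one, $\vartheta^*$ is not a trigonometric polynomial. To see this, let $n=2\nu+1\ge3$, so that $\vartheta^*(\xi)=|\xi|^n(1+O(|\xi|^n))$. If $\vartheta^*$ were a trigonometric polynomial, $n$ would be an even integer. The identity $\vartheta^*(\xi)\sum_j(\xi+2\pi j)^{-n}=1$ would then confine its complex zeros to $2\pi\mathbb Z$. This forces
$$\vartheta^*(\xi)=(2\sin(\xi/2))^n=\xi^n(1-n\xi^2/24+\cdots),$$
a contradiction.

So infinitely many limiting weights are nonzero. By (19), there is $c_m>0$ such that $E^1(S)\ge c_m$ for all $|S|\le m$ and all small $\kappa$. Let $P^1$ be the set of axis sites within distance $D_m$ of the target. Proposition 1 in dimension one, with $S=P^1$ and $R^2=D_m$, lets us fix $D_m\geq m$ so that $E^1(P^1)\le c_m/2$ for every $\kappa$.

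*Step 2: the induction.* The first choice is a nearest site, which lies on an axis. Suppose the current set $S$ lies on that axis and has $j$ sites, with $1\le j<m$. The pool contains finitely many such sets, so we may fix $S$ and let $\kappa\to0$. Constants may now depend on $S$ and $P$. Maximizing the score is the same as maximizing the squared conditional correlation
$$\mathrm{cor}^2(x)=\frac{\mathrm{sc}_S(x)^2}{\sigma_S^2(0)}=1-\frac{\sigma^2_{S\cup\{x\}}(0)}{\sigma_S^2(0)} .$$
Let $M_i=\int\min(1,|\xi|)^{2i}\Lambda^{-1}d\xi$. If $i\le\nu$, then $M_i\to\infty$ and $M_{i+1}=o(M_i)$. If $i>\nu$, then $M_i=O(1)$. A fixed combination of point values that annihilates polynomials of degree below $i$ has variance $O(M_i)$.

*Step 3: sites off the axis.* Let $x'$ be the reflection of $x$ in the axis, and let $f_\pm=(f(x)\pm f(x'))/2$. By isotropy, $f_-$ is independent of $f_+$ and of the field on the axis. Its variance is at least $cM_1$. Interpolation by constants or by linear functions shows that $\operatorname{Var}(f_+\mid f|_S)$ is $O(M_1)$ if $j=1$, and $O(M_2)=o(M_1)$ if $j\ge2$. Therefore
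$$\mathrm{cor}^2(x)\le\frac{\operatorname{Var}(f_+\mid f|_S)}{\operatorname{Var}(f_+\mid f|_S)+\operatorname{Var}f_-}\le\begin{cases}1-c,&j=1,\\ o(1),&j\ge2.\end{cases} \tag{20}$$

*Step 4: sites on the axis.* First let $j\le\nu$, which includes $j=1$. For any new axis site $x$, Lagrange interpolation gives $\sigma^2_{S\cup\{x\}}(0)=O(M_{j+1})$.

On the other hand, the Fourier transform of any error functional $\delta_0-\sum_{z\in S}a_z\delta_z$ lies in a fixed $(j+1)$-dimensional space of exponential sums in one variable. By the Vandermonde determinant, the Taylor coefficients of order at most $j$ define a norm on this space. The mean square of the transform over $\{t\le|\xi|\le2t\}$ is therefore at least $ct^{2j}$ for small $t$, uniformly in the $a_z$. Summing over dyadic $t$ gives $\sigma_S^2(0)\ge cM_j$. Hence $\mathrm{cor}^2(x)\to1$.

Now let $j>\nu$, so that $j\ge2$. Then $\sigma_S=O(1)$ at each fixed point of the axis, including $0$. Let $w'$ be the weights for predicting $f(0)$ from $S'=S\cup P^1$. They satisfy $|w_x'|=|\langle k_{S'}(\cdot,0),b_x\rangle|\le C\sigma_S(0)=O(1)$. By Step 1,
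$$\frac{c_m}2\le\sigma_S^2(0)-\sigma_{S'}^2(0)=\sum_{x\in P^1\setminus S}w'_x\,k_S(x,0).$$
So some site in $P^1\setminus S$ has $\mathrm{cor}^2(x)\ge c$.

In both cases, (20) shows that for small $\kappa$ every site off the axis has a smaller score than some site on it. This completes the induction. ∎
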